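# Only Gaussian Tokens Guarantee Variance Reduction in $k$-NN Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** In $k$-NN attention each query keeps $k$ of the $n$ tokens. The backpropagated gradient is governed by the attention-weighted covariance of the tokens, and the fast convergence of $k$-NN attention has been explained by saying that selection makes this covariance smaller. We determine for which token distributions this is true, for long sequences and in every dimension $d\ge2$. For the slow (Euclidean) version with affine keys, at any one ratio $k/n$, the covariance decreases for all weights if and only if the tokens are Gaussian. This is a converse to the Brascamp–Lieb covariance bound. For the fast (dot-product) version, variance reduction on an interval of ratios forces Gaussian tokens if and only if the interval contains $(1/2,1)$, the range recommended for vision transformers. At initialization we also prove a dimension-free estimate: if the token law is at Kolmogorov distance $D$ from its Gaussian fit, some top-$k$ selection inflates a variance by a factor of at least $1+cD^6$. No symmetry, smoothness or log-concavity is assumed.

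## 1 Introduction

Dense self-attention averages over all tokens. Wang et al. [1] replace it in vision transformers by $k$-NN attention, which averages over the $k$ tokens most similar to the query. They define a slow version, which ranks keys by Euclidean distance, and a fast version, which ranks them by dot product. The two reach the same accuracy in their comparison. They recommend $k\ge n/2$ and report quicker training, above all in the first epochs.

Their explanation of the speed-up has two parts. The first is a lemma expressing the query and key gradients through the attention-weighted covariance of the tokens. The second, given without proof, is that this covariance shrinks when only similar tokens are kept. In one dimension this holds for every log-concave law. In higher dimension the tokens are selected by one score, while the key and value projections may probe any direction. We therefore ask: *for which token distributions does $k$-NN attention always reduce the covariance?*

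We show that the property characterizes the Gaussian distribution, and that it separates the two versions. For the slow version a single ratio $k/n$ suffices. For the fast version no single ratio suffices, and $n/2<k<n$ is exactly the smallest range that does. Our results leave the measured speed-up untouched. They show that the inequality offered to explain it cannot be guaranteed outside the Gaussian model.

## 2 Related Work

### 2.1 Top-$k$ Attention

Top-$k$ selection of attention scores appears in [2]. It was brought to vision backbones in [1], which is the source of our question and of the gradient formula. Haris [3] studies how well $k$-NN methods approximate dense attention and its gradients. Replacing a long sequence by the law of its tokens is a standard device; see for instance [4]. To our knowledge, the variance inequality of [1] has not been examined.

### 2.2 Variance under Truncation

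Conditioning a Gaussian on a convex set reduces its covariance, by the theorems of Prékopa [5] and Brascamp and Lieb [6]. For a half-space the reduction has rank one, a classical fact used in recent learning algorithms [7]. On the line, truncation reduces the variance of every log-concave law [8], and exact criteria for monotonicity are known [9,10]. For convex bodies of large enough dimension, even the covariance determinant is not monotone under inclusion [11]. These works give sufficient conditions, one-dimensional criteria or counterexamples. Ours gives the multivariate converse.

Among characterizations of the Gaussian, the closest says that linear conditional means and constant conditional variances in all directions force normality ([12] and [13, Theorem 4.1.4]; see also [14]). Another concerns strongly log-concave laws whose covariance attains the Brascamp–Lieb bound [15]. Both assume an equality, whereas we assume only a one-sided inequality.

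## 3 Variance of $k$-NN Attention

### 3.1 Vanilla Attention

Let the tokens be $x_1,\dots,x_n\in\mathbb R^d$ with $d\ge2$, and let the head dimension be $d_h\ge2$. The key of $x$ is $W^\top x+b\in\mathbb R^{d_h}$, where $b$ is the bias enabled by `qkv_bias` in Algorithm 1 of [1]. A query $q$ gives $x_j$ a weight proportional to $e^{w\cdot x_j}$, where
$$w=Wq/\sqrt{d_h}.$$
If $V$ is the covariance of the tokens under these weights, the Jacobian of the output in $q$ is $W_V^\top VW/\sqrt{d_h}$, with $W_V$ the value projection.

We take the tokens to be independent with law $\mu$, and use two assumptions.

- **(A1)** $\mu$ has finite second moments and gives mass zero to every hyperplane. Thus scores have no ties.
- **(A2)** $\int e^{w\cdot x}\,d\mu<\infty$ for all $w$. Thus attention has a limit for every query.

Let $\mu_w$ be the probability measure proportional to $e^{w\cdot x}\mu(dx)$. As $n\to\infty$, $V$ converges almost surely to the covariance $V(w)$ of $\mu_w$.

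### 3.2 $k$-NN Attention

Let $k/n\to\alpha\in(0,1)$. The kept tokens are described by a set $S$ with $\mu(S)=\alpha$.

**Slow Version:** $S=\{x:|W^\top x+b-q|\le\rho\}$.

**Fast Version:** $S=\{x:w\cdot x\ge\tau\}$, with $w\ne0$.

In both cases the $k$ kept tokens differ from those in $S$ by $o(n)$ tokens. Their weighted covariance, which replaces $V$ in backpropagation, therefore converges almost surely to the covariance $V(w,S)$ of $\mu_w(\cdot\mid S)$. The inequality in question is
$$V(w,S)\preceq V(w).\tag{1}$$

No order on matrices is specified in [1]. We use the positive semidefinite order, because a common column $u$ of $W$ and $W_V$ produces a Jacobian entry proportional to $u^\top Vu$. Scalar measures of size are treated in Proposition 1.

We say that $\mu$ satisfies $\mathrm{Slow}(\alpha)$, or $\mathrm{Fast}(\alpha)$, if (1) holds for all $W,b,q$ and every corresponding set $S$ of mass $\alpha$.

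### 3.3 Theoretical Analysis of the Variance Inequality

Formal statements and all proofs are in the supplemental material. We start with a reformulation and the known direction.

**Lemma 1.** *Under (A2), $\nabla_w^2\log\mu_w(S)=V(w,S)-V(w)$. If $\mu$ is Gaussian, then (1) holds for every $w$ and every convex $S$ of positive mass.*

**One ratio decides the slow version.** The quantity $\mu_w(S)$ is the share of dense attention that falls on the kept set. By Lemma 1, inequality (1) asks this share to be log-concave in the query.

**Theorem 1 (informal).** *For each $\alpha\in(0,1)$, the only laws satisfying $\mathrm{Slow}(\alpha)$ are Gaussian.*

The proof shows that the share of a half-plane must be constant along some line of queries. It then turns this constancy into the independence of two linear forms of the token.

**The fast version has a threshold at $k=n/2$.** Here the kept set turns with the query, so much less is being assumed.

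**Theorem 2 (informal).** *Requiring $\mathrm{Fast}(\alpha)$ for all $\alpha$ in an interval $I\subset(0,1)$ forces $\mu$ to be Gaussian if and only if $I\supset(1/2,1)$.*

The threshold arises as follows. Weak queries with $\alpha$ near $1$ bound from below the spread of extreme tokens transverse to the query. Strong queries carry this bound to the tokens at the selection boundary. With $\alpha\in(1/2,1)$ and both signs of the query, the boundary sweeps over almost all tokens. The law of total variance then makes every bound an equality.

**Initialization.** The argument in [1] gives most weight to early training, when the logits are small. As $w\to0$ along a ray, the fast version still keeps a half-space $H$, and (1) becomes $\mathrm{Cov}(X\mid H)\preceq\mathrm{Cov}(X)$.

**Theorem 3 (informal).** *If this inequality holds up to a factor $1+\varepsilon$ for all half-spaces, then every one-dimensional marginal of $\mu$ is within $C\varepsilon^{1/6}$ of a Gaussian in Kolmogorov distance. The constant $C$ is universal.*

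One might still expect a large reduction in trace or Frobenius norm. At the default $k=n/2$, such a reduction is limited to one principal component.

**Proposition 1 (informal).** *For any finite set of tokens, at initialization and with $k=n/2$, the fast version reduces the expected norm of the covariance by no more than deleting its top eigenvalue would.*

## 4 Examples

### 4.1 Normalized Tokens

Let $X$ be uniform on the unit sphere of $\mathbb R^3$, with coordinates $T$ and $Y$ along two orthogonal axes. Then $T$ is uniform on $[-1,1]$ and $E[Y^2\mid T]=(1-T^2)/2$. Integration gives Table 1.

**Table 1.** The ratio $\mathrm{Var}(Y\mid S)/\mathrm{Var}(Y)$ at vanishing logits.

| Version | Kept set | Ratio | $\alpha=1/2$ | $\alpha=2/3$ | $\alpha=4/5$ |
|---|---|---|---|---|---|
| Fast | $T\ge1-2\alpha$ | $1+(2\alpha-1)(1-\alpha)$ | $1$ | $10/9$ | $28/25$ |
| Slow | $-\alpha\le T\le\alpha$ | $(3-\alpha^2)/2$ | $11/8$ | $23/18$ | $59/50$ |

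### 4.2 Foreground and Background

Suppose the selection separates a foreground of mass $\alpha$ from the background perfectly. Let a feature $Y$ be centered on both, with variance $1$ on the foreground and $\sigma^2$ on the background. At vanishing logits, selection multiplies its variance by $1/(\alpha+(1-\alpha)\sigma^2)$. For a nearly uniform background this approaches $n/k$.

## 5 Conclusion

Guaranteed variance reduction by $k$-NN attention is a Gaussian property. It is so at every single ratio for the slow version, and on the range $n/2<k<n$, but no smaller range, for the fast version.

Two questions remain. We do not know the best exponent in Theorem 3. We also do not know whether a single ratio suffices for the slow version without a key bias, although the range $(1/2,1)$ does (Remark 1).

---

# Supplemental Material

## 6 Proof

**Notations.** Let $X\sim\mu$, and write $E_w$ for expectation under $\mu_w$. A *frame* is an orthonormal pair $(\theta,\theta')$, with coordinates $T=\theta\cdot X$ and $Y=\theta'\cdot X$. By (A1) the distribution function $F$ of $T$ is continuous. Hence the rank $R=F(T)$ is uniform on $(0,1)$, the quantile function $Q$ is strictly increasing, and $T=Q(R)$ almost surely. *Isotropic* means centered with identity covariance.

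A law is Gaussian if all its planar projections are, and projections inherit (A1) and (A2).

For any law and any event of probability $p\in(0,1)$, let $C^+$ and $C^-$ be the covariances on the event and on its complement, and let $\Delta$ be the difference of the two means. The total covariance is
$$pC^++(1-p)C^-+p(1-p)\Delta\Delta^\top.\tag{2}$$

We use four published results.

- **(F1)** [5] Marginals of log-concave functions are log-concave.
- **(F2)** (Darmois–Skitovich; see [13]) Let $Z_1,Z_2$ be independent. If two linear combinations of them, with all four coefficients nonzero, are independent, then $Z_1$ and $Z_2$ are Gaussian.
- **(F3)** [16, §8, in particular Theorem 8.6] Let $p:\mathbb R^2\to(0,\infty)$ be log-concave. There is a closed convex cone $K$ with the following property. If $u\in K$, then $p(w+su)$ is nondecreasing in $s$ for every $w$. If $u\notin K$, then $p(w+su)\to0$ as $s\to\infty$ for every $w$.
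- **(F4)** [17, Lemmas 2.3 and 2.4] Let $N$ be standard normal. For bounded $\phi$, let $f_\phi$ be the bounded solution of $f'(x)-xf(x)=\phi(x)-E\phi(N)$. If $\phi$ is Lipschitz, then $\|f_\phi''\|_\infty\le2\|\phi'\|_\infty$. If $\phi=1_{(-\infty,z]}$, then $xf_\phi(x)$ is increasing, with total increase at most $1$.

### Proof for Lemma 1

The Hessian of $\log E[e^{w\cdot X};X\in S]$ is $V(w,S)$. Subtracting the case $S=\mathbb R^d$ gives the identity.

If $\mu=N(m,\Sigma)$, then $\mu_w=N(m+\Sigma w,\Sigma)$. Its density times $1_S(x)$ is jointly log-concave in $(x,w)$, so $\mu_w(S)$ is log-concave by (F1). ∎

### Proof for Theorem 1

**Theorem 1 (formal statement).** *Let $d,d_h\ge2$ and $\alpha\in(0,1)$, and assume (A1) and (A2). Then $\mu$ satisfies $\mathrm{Slow}(\alpha)$ if and only if it is Gaussian.*

*Proof.* Sufficiency is Lemma 1. Assume $\mathrm{Slow}(\alpha)$.

**Step 1: reduction to slabs in the plane.** Replace $X$ by its projection on a fixed plane, and choose a frame in that plane. For $0\le r\le1-\alpha$ put
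$$S(\theta,r)=\{r\le R\le r+\alpha\},\qquad H_\theta=S(\theta,1-\alpha).$$
We claim that $p_S(w)=\mu_w(S)$ is log-concave on the plane for each of these sets.

For $0<r<1-\alpha$, the set $S(\theta,r)$ equals a slab $\{|T-c|\le\rho\}$ up to a null set. Give $W$ the columns $\theta,\eta\theta',0,\dots,0$, with $\eta>0$. Any $w$ in the plane arises from some $q$, and we choose $b$ so that $b-q=(-c,0,\dots,0)$. The squared distance from key to query is then
$$D_\eta=(T-c)^2+\eta^2Y^2.$$

Distinct ellipses meet in finite sets, which are null, so only countably many ellipses carry mass. We may thus let $\eta\to0$ through values at which $D_\eta$ has a continuous distribution function $G_\eta$. Since $G_0$ is continuous, $G_\eta\to G_0$ uniformly. The indicators of the kept sets $\{G_\eta(D_\eta)\le\alpha\}$ therefore converge almost surely to that of the slab.

Dominated convergence gives (1) for the slab and every $w$, and a second limit covers $r=0$ and $r=1-\alpha$. Lemma 1 now proves the claim.

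Write $K_\theta$ for the cone that (F3) attaches to $p_{H_\theta}$. The derivative of $p_{H_\theta}$ in direction $\theta$ is $\mathrm{Cov}_w(1_{H_\theta},T)>0$. Hence $-\theta\notin K_\theta$, and $K_\theta$ lies in a closed half-plane.

Call $\theta$ *good* if $\theta\cdot X$ is unbounded above and $K_\theta$ contains a line.

**Step 2: a good direction yields independence.** Let $\theta$ be good, with $\pm u\in K_\theta$ and $u\ne0$. We show that $Z=u\cdot X$ is independent of $T$.

Write $H=H_\theta=\{T\ge\tau\}$. We have $p_H(\beta\theta+su)=p_H(\beta\theta)$ for all real $\beta,s$. The value and the derivative at $\beta=0$ show that $\mu_{su}(H)=\alpha$ and that
$$c:=E_{su}[T\mid H]-E_{su}[T\mid H^c]>0$$
does not depend on $s$. So $E_{su}[T-\tau\mid H]\le c$, and Markov's inequality gives
$$\mu_{su}(\tau\le T\le\tau+2c)\ge\alpha/2\qquad\text{for all }s\in\mathbb R.$$

Since $T$ is unbounded above, $r_0=\max\{0,F(\tau+2c)-\alpha\}$ is less than $1-\alpha$. For $r\in(r_0,1-\alpha)$ the slab $S=S(\theta,r)$ contains $\{\tau\le T\le\tau+2c\}$. Thus $p_S(su)\ge\alpha/2$ for all $s$. By (F3), $p_S$ is constant along every line parallel to $u$.

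Fix $s$, and put $g(r)=E[e^{sZ}\mid R=r]$ and $M(\beta)=Ee^{\beta T+sZ}/Ee^{\beta T}$. The identity $p_S(\beta\theta+su)=p_S(\beta\theta)$ reads
$$\int_r^{r+\alpha}e^{\beta Q(z)}\big(g(z)-M(\beta)\big)\,dz=0,\qquad r_0<r<1-\alpha.$$
Differentiating in $r$ gives, for each $\beta$ and almost every such $r$,
$$e^{\beta Q(r+\alpha)}\big(g(r+\alpha)-M(\beta)\big)=e^{\beta Q(r)}\big(g(r)-M(\beta)\big).$$

At $\beta=0$ this says $g(r+\alpha)=g(r)$. For $\beta\ne0$ the two exponentials differ, so $g(r)=M(\beta)$ for almost every such $r$. Hence $M$ is constant on $\beta\ne0$, and by continuity it equals $M(0)$. This means $Ee^{\beta T+sZ}=Ee^{\beta T}Ee^{sZ}$ for all $\beta,s$, so $T$ and $Z$ are independent.

**Step 3: opposite directions cannot both be trapped.** Call $u$ *trapped* if there is a compact set $B$ such that $\mu_{w+su}(B)\to1$ as $s\to\infty$, for every $w$. Suppose that $u$ and $-u$ are both trapped, with a common $B$.

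Choose $s_j\to\infty$ so that $\mu_{\pm s_ju}(\cdot\mid B)$ converge weakly to laws $\nu_\pm$. Choose $z$ so that $z\cdot x$ has a unique maximizer $a_+$ on the support of $\nu_+$ and a unique minimizer $a_-$ on the support of $\nu_-$. Almost every $z$ works, because support functions are differentiable almost everywhere.

For fixed $\gamma$, the laws $\mu_{\pm(s_ju+\gamma z)}$ give $B$ mass tending to $1$. They therefore converge to the normalizations of $e^{\pm\gamma z\cdot x}\nu_\pm(dx)$. As $\gamma\to\infty$, these limits converge to the point masses at $a_\pm$. A diagonal argument gives a sequence $w_j$ with $\mu_{\pm w_j}\to\delta_{a_\pm}$.

Let $S$ be a slab of mass $\alpha$ centered on a line through $a_+$ and $a_-$. Lines are null, so $S$ has positive width and both points are interior to it. Then $p_S(\pm w_j)\to1$. This contradicts the log-concavity bound
$$p_S(w_j)\,p_S(-w_j)\le p_S(0)^2=\alpha^2.$$

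In particular the support of $\mu$ is unbounded, since otherwise every direction would be trapped.

**Step 4: infinitely many directions are good.** Let $A$ be the nonempty set of limits of $x/|x|$ as $x\to\infty$ in the support. Put
$$U=\{\theta:\theta\cdot a>0\text{ for all }a\in A\},$$
which is open because $A$ is compact. We use an elementary fact: if two closed convex cones cover the plane and one lies in a half-plane, then the other contains a line.

*Case $U\ne\emptyset$.* For a unit vector $\theta\in U$, we have $\theta\cdot x\to+\infty$ as $x\to\infty$ in the support. So $\theta\cdot X$ is unbounded above, and the part of the support outside $H_\theta$ is bounded. By (F3), every $u\notin K_\theta$ is trapped. Step 3 gives $K_\theta\cup(-K_\theta)=\mathbb R^2$, so $\theta$ is good.

*Case $U=\emptyset$.* If $u\cdot X$ is bounded above, then $u\cdot a\le0$ for all $a\in A$. The convex cone defined by these inequalities has empty interior, so it lies in a line $\Lambda$.

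Consider the open sets $O_\theta=\mathbb R^2\setminus(K_\theta\cup K_{-\theta})$. Let $\theta_1\ne\pm\theta_2$ and $u\in O_{\theta_1}\cap O_{\theta_2}$. By (F3), $\mu_{su}$ concentrates as $s\to\infty$ on the complement of the four half-planes $H_{\pm\theta_1},H_{\pm\theta_2}$, which is bounded. This is possible only if $u\cdot X$ is bounded above.

Hence the open set $O_{\theta_1}\cap O_{\theta_2}$ lies in $\Lambda$, and so it is empty. A family of disjoint nonempty open sets is countable, so $O_\theta$ is empty for all but countably many $\theta$. Every such $\theta$ outside $\Lambda$ is good.

**Step 5: conclusion.** By Steps 2 and 4, infinitely many pairwise nonproportional linear forms of $X$ are each independent of another nonzero linear form. Make $X$ isotropic by an affine map. Independent forms are then orthogonal, so infinitely many frames have independent coordinates. Two of these frames differ by an angle that is not a multiple of $\pi/2$, and (F2) shows that the planar law is Gaussian. The plane was arbitrary. ∎

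### Proof for Theorem 2

**Theorem 2 (formal statement).** *Let $d\ge2$.*

*(a) A law obeying (A1) and (A2) satisfies $\mathrm{Fast}(\alpha)$ for all $\alpha\in(1/2,1)$ if and only if it is Gaussian.*

*(b) For each $\alpha_0\in(1/2,1)$ there are two non-Gaussian spherically symmetric laws obeying (A1) and (A2). One satisfies $\mathrm{Fast}(\alpha)$ for all $\alpha\ge\alpha_0$, and the other for all $\alpha\le\alpha_0$.*

An interval that misses a point $\alpha_0\in(1/2,1)$ lies on one side of it, so the informal statement follows.

*Proof of (a).* Sufficiency is Lemma 1. The hypothesis passes to projections and to invertible affine images, so we may take $X$ isotropic in $\mathbb R^2$. Fix a frame.

**Step 1: weak queries bound the tails.** Let $\delta=P(T>t)\in(0,1/2)$, and put $m=E[X\mid T>t]$ and $\Gamma=E[XX^\top\mid T>t]$. Apply $\mathrm{Fast}(1-\delta)$ with $w=-\beta\theta$, and let $\beta\downarrow0$:
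$$\frac{I-\delta\Gamma}{1-\delta}-\frac{\delta^2\,mm^\top}{(1-\delta)^2}\preceq I.$$
This rearranges to $I\preceq\Gamma+\frac{\delta}{1-\delta}mm^\top$. Since $mm^\top\preceq\Gamma$, we obtain
$$E[XX^\top\mid T>t]\succeq(1-\delta)I.\tag{3}$$

**Step 2: the kept tokens under a strong query.** Fix $r\in(0,1/2)$ and $\tau=Q(r)$. Superscripts $+$ and $-$ refer to $\mu_{\beta\theta}$ conditioned on $T\ge\tau$ and on $T<\tau$.

Take $t>\tau$ with $\delta=P(T>t)\in(0,1/2)$. Apply (3) at every level $s\ge t$, together with the identity
$$e^{\beta T}1_{T>t}=e^{\beta t}1_{T>t}+\int_t^\infty\beta e^{\beta s}1_{T>s}\,ds.$$
This gives $E^+[XX^\top]\succeq(1-\delta)P^+(T>t)\,I$. Now $P^+(T>t)\to1$ as $\beta\to\infty$, and $\delta$ can be arbitrarily small. Thus
$$E^+[XX^\top]\succeq(1-o(1))I.\tag{4}$$

Put $a(\beta)=E^+T-\tau>0$. Then $a'=\mathrm{Var}^+T$, so $a$ increases and $\int_0^\infty a'/a^2\,d\beta\le1/a(0)$. Writing $\mathrm{sd}$ for standard deviation, there is therefore a sequence $\beta\to\infty$ along which
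$$\mathrm{sd}^+(T)/a(\beta)\to0.\tag{5}$$

**Step 3: the dropped tokens under a strong query.** Under $P^-$, the rank $R$ has an increasing density on $(0,r)$, proportional to $e^{\beta Q}$. Its law is thus a mixture of uniform laws on intervals $(r',r)$. As $Q$ is strictly increasing, $R\to r$ in probability, so the mixing measure concentrates at $r'=r$.

It follows that $E^-g(R)\to g(r)$ whenever $g$ is integrable and has a Lebesgue point at $r$. Apply this to $Q$, $Q^2$, $E[Y\mid R=\cdot]$ and $E[Y^2\mid R=\cdot]$. For almost every $r$, the mean $m^-=E^-X$ stays bounded and
$$\mathrm{Var}^-T\to0,\qquad\mathrm{Var}^-Y\to v(r):=\mathrm{Var}(Y\mid R=r).\tag{6}$$

**Step 4: comparison.** Let $m^+=E^+X$ and $\Delta=m^+-m^-$. By (2), $\mathrm{Fast}(1-r)$ implies
$$\mathrm{sd}^+(z\cdot X)\le\mathrm{sd}^-(z\cdot X)\qquad\text{whenever }z\perp\Delta.$$
Choose a unit vector $u\perp m^+$, and put $z=u+c\theta$ with $c=(u\cdot m^-)/(\theta\cdot\Delta)$. Then $z\perp\Delta$. Also $\theta\cdot\Delta\ge a(\beta)$, so $|c|\le|m^-|/a(\beta)$, which is bounded.

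Since $u\cdot X$ has mean zero under $P^+$, (4) and the triangle inequality give
$$\begin{aligned}1-o(1)&\le\mathrm{sd}^+(u\cdot X)\le\mathrm{sd}^-(z\cdot X)+|c|\,\mathrm{sd}^+(T)\\&\le\mathrm{sd}^-(Y)+(1+|c|)\,\mathrm{sd}^-(T)+|m^-|\,\frac{\mathrm{sd}^+(T)}{a(\beta)}.\end{aligned}$$
By (5) and (6), $v(r)\ge1$ for almost every $r<1/2$. Replacing $\theta$ by $-\theta$ gives the same for $r>1/2$. But
$$1=EY^2=Ev(R)+E\big(E[Y\mid R]^2\big).$$
Hence $E[Y\mid T]=0$ and $E[Y^2\mid T]=1$, in every frame.

**Step 5: conclusion.** The rest is the classical characterization [12,13]. The first identity says that the characteristic function of $X$ has zero tangential derivative, so it has the form $\varphi(|\xi|)$. The second computes its second derivative in the tangential direction and gives $\varphi'(s)/s=-\varphi(s)$. Thus $\varphi(s)=e^{-s^2/2}$. ∎

*Proof of (b).* **Construction.** Let $\chi$ be a smooth, even, nonconstant function that is constant near $0$ and near infinity. For small $\varepsilon>0$ put $v=1+\varepsilon\chi$, and define the probability density
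$$f(t)=\frac{c}{v(t)}\exp\Big(-\int_0^t\frac{s\,ds}{v(s)}\Big).$$
It satisfies $(vf)'=-tf$, so $v$ is its Stein kernel. As $\varepsilon\to0$, $f$ tends to the standard normal density uniformly and in $L^1$, and $(\log f)''=-1+O(\varepsilon)$ uniformly.

Write $f(t)=g(t^2/2)$. Then $g(z)=c\,\eta(z)\exp(-\int_0^z\eta)$, where $\eta(z)=1/v(\sqrt{2z})$ is smooth. The function $\eta-1$ and each of its derivatives are uniformly $O(\varepsilon)$. Hence $(-1)^dg^{(d)}>0$ for small $\varepsilon$.

Integrating two coordinates out of $g^{(j)}(|x|^2/2)$ produces $-2\pi g^{(j-1)}$. So $(-2\pi)^{-d}g^{(d)}(|x|^2/2)$ is a probability density on $\mathbb R^{2d+1}$ with one-dimensional marginal $f$. Let $\mu$ be its projection on $\mathbb R^d$. It is spherically symmetric and obeys (A1) and (A2).

Differentiate $E[Y\psi(T)]$ under rotations of the frame, for smooth $\psi$ with compactly supported derivative. This gives
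$$E[Y^2\psi'(T)]=E[T\psi(T)]=E[v(T)\psi'(T)].$$
Thus $E[Y^2\mid T]=v(T)$, and $\mu$ is not Gaussian.

**Reduction to a scalar inequality.** Let $w=\beta\theta$ with $\beta>0$, and let $S=\{T\ge\tau\}$. By symmetry, both sides of (1) are block diagonal. The blocks are the variance of $T$ and the mean of $v(T)$ times $I_{d-1}$.

The first block decreases because $e^{\beta t}f(t)$ is log-concave [8,9]. To recall why, let $f_\beta$ be its normalization, with successive tail integrals $G_0,G_1,G_2$. The variance on $\{T\ge\tau\}$ is $2G_2/G_0-(G_1/G_0)^2$. Its derivative in $\tau$ is $2f_\beta(G_0G_2-G_1^2)/G_0^3$, which is nonpositive because $G_2$ is log-concave by (F1).

It remains to arrange
$$E_w[\chi(T)\mid T\ge\tau]\le E_w\chi(T).\tag{7}$$

**The range $\alpha\ge\alpha_0$.** Take $\chi\le0$ supported in $[-s,s]$, where $s=\alpha_0-1/2$. For small $\varepsilon$ we have $f\le1$, so $\alpha\ge\alpha_0$ implies $\tau\le-s$. The left side of (7) is then $E_w\chi(T)/\mu_w(S)$. Since $E_w\chi(T)\le0$, (7) follows.

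**The range $\alpha\le\alpha_0$.** Choose $s>0$ with $P(N\ge-s)>\alpha_0$. On $[0,\infty)$ put $\chi=\chi_1-\kappa\chi_2$ and extend evenly, where both pieces are smooth and:

- $\chi_1\ge0$ is nonzero and supported in $[s,s+1]$;
- $\chi_2$ is nondecreasing, equals $0$ on $[0,s+1]$ and equals $1$ on $[s+2,\infty)$.

There is a $\kappa_0>0$ at which $E\chi(N)=0$. The estimates above are uniform in $\kappa\in[0,2\kappa_0]$. For small $\varepsilon$, the intermediate value theorem gives a $\kappa$ in this range with $E\chi(T)=0$. Also, for small $\varepsilon$, $\alpha\le\alpha_0$ implies $\tau>-s$.

On $[0,\infty)$ the function $\chi f$ has integral zero and changes sign once, from positive to negative. Therefore
$$\int_0^\infty\chi\,e^{\beta t}f\,dt\le0\le\int_{-\infty}^0\chi\,e^{\beta t}f\,dt.$$
For $|\tau|\le s$, the mean of $\chi$ is thus nonpositive on the kept set and nonnegative on its complement. This proves (7) for such $\tau$.

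For $\tau\ge s$, let $\bar\chi(\tau)$ be the left side of (7). Its derivative has the sign of $\bar\chi(\tau)-\chi(\tau)$. On $[s,s+1]$ we have $\bar\chi\le0\le\chi$, since raising $\tau$ only removes positive terms from a nonpositive integral. On $[s+1,\infty)$ we have $\bar\chi\le\chi$, since $\chi$ is nonincreasing there. Hence $\bar\chi(\tau)\le\bar\chi(s)\le E_w\chi(T)$. ∎

**Remark 1.** Even with $b=0$, the slow inequality implies the fast one. Let the only nonzero column of $W$ be $\theta/\lambda$, and let the only nonzero entry of $q$ be the matching one, equal to $\lambda\beta\sqrt{d_h}$. Then $w=\beta\theta$, and the kept set is a slab centered at $T=\lambda^2\beta\sqrt{d_h}$. It tends to the half-space as $\lambda\to\infty$. So Theorem 2(a) also holds for the slow version without bias.

### Proof for Theorem 3

**Theorem 3 (formal statement).** *Let $d\ge2$ and assume (A1). Let $\gamma$ be the Gaussian law with the same mean and the same covariance $\Sigma$ as $\mu$. Suppose that, for some $\varepsilon\ge0$, every half-space $H$ of positive mass satisfies*
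$$\mathrm{Cov}(X\mid H)\preceq\Big(1+\frac{\varepsilon}{\mu(H)}\Big)\Sigma.\tag{8}$$
*Then $\sup_H|\mu(H)-\gamma(H)|\le C\varepsilon^{1/6}$, where the supremum is over half-spaces and $C$ is universal.*

Hypothesis (8) is weaker than the one in the informal statement. The case $\varepsilon=0$ says that only Gaussians have their covariance reduced by every half-space.

*Proof.* We may take $X$ isotropic in $\mathbb R^2$ and $0<\varepsilon\le1/4$. Larger $\varepsilon$ is trivial, and $\varepsilon=0$ follows by letting $\varepsilon\downarrow0$. Put $L=\log(1/\varepsilon)$. In a fixed frame, define
$$\alpha(t)=P(T>t),\qquad g(t)=E[X;T>t],\qquad M(t)=E[XX^\top-I;T>t].$$
When $0<\alpha<1$, hypothesis (8) on the two sides of the line $T=t$ says
$$A:=\varepsilon I+\frac{gg^\top}{\alpha}-M\succeq0,\qquad B:=\varepsilon I+\frac{gg^\top}{1-\alpha}+M\succeq0.\tag{9}$$
Subscripts $T$ and $Y$ denote coordinates in the frame.

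**Step 1: a maximum principle.** Let $J(t)=E[Y(T-t)_+]$. It is continuously differentiable with $J'=-g_Y$. It vanishes at $\pm\infty$, because $EY=EYT=0$.

If $J\not\equiv0$, consider a point where $|J|$ is maximal. There $0<\alpha<1$ and $g_Y=0$, so $J=M_{TY}=-A_{TY}$. Moreover
$$A\preceq A+B=2\varepsilon I+\frac{gg^\top}{\alpha(1-\alpha)},$$
and $g_T^2\le\alpha(1-\alpha)$ by Cauchy–Schwarz. Hence $J^2\le A_{YY}A_{TT}\le2\varepsilon(1+2\varepsilon)$, which gives
$$\|J\|_\infty\le2\sqrt\varepsilon.\tag{10}$$

**Step 2: the conditional means vary slowly.** For $a\in(0,1]$ put $y(a)=E[Y\mid R=1-a]$ and $m(a)=a^{-1}\int_0^ay$. Then $m(1)=0$, $m'=(y-m)/a$ almost everywhere, and $g_Y=\alpha\,m(\alpha)$.

For $\varepsilon\le b\le1$, (8) gives $\mathrm{Var}(Y\mid R>1-b)\le2$, so $\int_0^b|y-m(b)|\le\sqrt2\,b$. Therefore $|m(a)-m(b)|\le2\sqrt2$ on $[b/2,b]$, and $\int_{b/2}^b|m'|\le4\sqrt2$. Summing over dyadic $b$ yields
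$$|m(\varepsilon)|\le\int_\varepsilon^1|m'|\le CL.\tag{11}$$

**Step 3: the transverse second moment.** Let $t_a=Q(1-a)$. For $t\le t_\varepsilon$, (9) gives $M_{YY}\le\varepsilon+g_Y^2/\alpha$; this is trivial when $\alpha=1$. The function $g_Y$ is integrable, since $\int|g_Y|\le E|YT|$. Fubini's theorem, (10) and (11) give
$$\int_{-\infty}^{t_\varepsilon}\frac{g_Y^2}{\alpha}\,dt=\int_{-\infty}^{t_\varepsilon}g_Y\,m(\alpha)\,dt=-\int_\varepsilon^1m'(a)\big(J(t_a)-J(t_\varepsilon)\big)\,da\le C\sqrt\varepsilon\,L.$$
For $t>t_\varepsilon$ we have
$$M_{YY}(t)\le E[Y^2;T>t_\varepsilon]\le\varepsilon\big(2+m(\varepsilon)^2\big)\le C\varepsilon L^2.$$

Since $-M_{YY}(t)=E[Y^2-1;T<t]$, the same argument for $-\theta$ bounds $M_{YY}$ from below. So $|M_{YY}|\le C\varepsilon L^2+\ell$, for a function $\ell\ge0$ with $\int\ell\le C\sqrt\varepsilon L$. For every Lipschitz $\psi$ of bounded variation, it follows that
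$$\big|E[(Y^2-1)\psi(T)]\big|=\Big|\int M_{YY}\,\psi'\Big|\le C\varepsilon L^2\|\psi'\|_1+C\sqrt\varepsilon\,L\,\|\psi'\|_\infty.\tag{12}$$

**Step 4: Stein's equation.** We combine Stein's method with infinitesimal rotations, in the spirit of [18]. Let $\phi$ decrease smoothly from $1$ to $0$ across an interval of length $\lambda$, with $\|\phi'\|_\infty\le C/\lambda$ and $\|\phi'''\|_1\le C/\lambda^2$. Let $f=f_\phi$.

By (F4), $\|f''\|_\infty\le C/\lambda$. Since $\phi$ is a mixture of indicators of half-lines, (F4) also shows that $f'=xf+\phi-E\phi(N)$ has total variation at most $2$.

Rotate the frame through an angle $\omega$, so that $\partial_\omega T=Y$ and $\partial_\omega Y=-T$. Then
$$E\phi(T)-E\phi(N)=E[f'(T)-Tf(T)]=\partial_\omega E[Yf(T)]-E[(Y^2-1)f'(T)].$$
The derivative term averages to zero over $\omega\in[0,2\pi]$. By (12), the average of the left side is at most $C(\varepsilon L^2+\sqrt\varepsilon L/\lambda)$ in absolute value.

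The left side also varies little with $\omega$. Since $\phi'(x)=\int\phi'''(t)(x-t)_+\,dt$, (10) gives
$$|\partial_\omega E\phi(T)|=|E[Y\phi'(T)]|=\Big|\int\phi'''J\Big|\le C\sqrt\varepsilon/\lambda^2.$$

Sandwich the indicator of a half-line between two such functions $\phi$. In every frame we obtain
$$\sup_t|P(T\le t)-P(N\le t)|\le C\Big(\lambda+\varepsilon L^2+\frac{\sqrt\varepsilon\,L}{\lambda}+\frac{\sqrt\varepsilon}{\lambda^2}\Big).$$
The choice $\lambda=\varepsilon^{1/6}$ finishes the proof. ∎

### Proof for Proposition 1

**Proposition 1 (formal statement).** *Let $x_1,\dots,x_{2k}$ be any tokens, with empirical covariance $\Sigma$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Let $\theta$ be a random direction that has the same law as $-\theta$ and almost surely produces no ties. Let $V_\theta$ be the empirical covariance of the $k$ tokens with the largest $\theta\cdot x_j$. Then, for every orthogonally invariant matrix norm,*
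$$E\|V_\theta\|\ge\|\mathrm{diag}(\lambda_2,\dots,\lambda_d,0)\|.$$
*In particular, $E\operatorname{tr}V_\theta\ge\operatorname{tr}\Sigma-\lambda_1$.*

*Proof.* The directions $\theta$ and $-\theta$ select complementary halves. By (2),
$$\tfrac12(V_\theta+V_{-\theta})=\Sigma-\tfrac14\Delta\Delta^\top.$$
This matrix is positive semidefinite. By interlacing, its $i$-th eigenvalue is at least $\lambda_{i+1}$ for $i<d$. Orthogonally invariant norms are monotone in the singular values, so the triangle inequality gives
$$\tfrac12\big(\|V_\theta\|+\|V_{-\theta}\|\big)\ge\|\mathrm{diag}(\lambda_2,\dots,\lambda_d,0)\|.$$
Taking expectations proves the claim. ∎
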